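# Distributed tracking from noisy local gradients: a rate-distortion law for strongly convex problems with applications to large DC microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of agents tracks the randomly moving minimizer of a smooth, strongly convex objective. Each agent sets one coordinate and observes only its own partial derivative in independent Gaussian noise. For a bounded minimizer with an arbitrary law, the least mean-square error is shown to equal, up to a constant factor, the sum of the rate-distortion costs of the individual coordinates. The factor depends only on the condition number and on the ratio of the largest partial derivative to the noise level. In particular, it is independent of the number of agents. In the long run, one algorithm attains this order for all stationary targets. The law is then evaluated for DC microgrids with bounded degree, weights bounded above and below, and independent Markovian loads switching at a small rate $\varepsilon$. The optimal centralized error per line has order $\varepsilon\log(1/\varepsilon)$ at every network size. The optimal distributed error is larger by the volume of a ball whose radius has order $\log(1/\varepsilon)$. It has order $\varepsilon\log^{d+1}(1/\varepsilon)$ on large $d$-dimensional grids. On homogeneous regular networks of degree at least three and large girth, it is an explicit power of $\varepsilon$, and every exponent in $(2/3,1)$ occurs.

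**Keywords** distributed optimization, noisy observation, Markovian switching target, rate-distortion function, fundamental limit, DC microgrid

## 1 Introduction

Load allocation in a DC microgrid (MG) is an optimization problem whose solution moves whenever a load changes. Xie et al. [1] modeled the loads by a Markov chain with switching rate $\varepsilon$. They analyzed a gradient algorithm in which each line uses one noisy component of the gradient, and found that its step size must balance noise attenuation against tracking ability. This tradeoff concerns one algorithm on one fixed network. It leaves open what limits every algorithm with the same observations, and how that limit behaves on large networks, where distributed operation matters most.

Several lines of work give partial answers. Constant-step recursions were studied in [2, 3]. For a fixed chain and a central observer, the optimal filtering error has order $\varepsilon\log(1/\varepsilon)$ [4]. Worst-case guarantees under variation budgets are known for online learning [5, 6] and for strongly monotone games [7], but they do not identify the best error for a given target process. Dimension-dependent limitations of large networks were established for linear feedback in [8, 9]. Rate-distortion functions have been used to bound filtering errors [10], Bayesian prediction errors [11], and the regret of one decision maker in a changing environment [12]. To our knowledge, matching bounds over all distributed algorithms, for each target law and uniformly in the network size, have not been obtained.

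This paper gives such bounds for strongly convex problems with bounded targets and Gaussian gradient noise. Its contributions are the following.

(1) The optimal distributed error is characterized, within a factor independent of the network size, by the rate-distortion costs of the separate coordinates of the minimizer (Theorem 1). No Markov property, stationarity or slow variation is needed.

(2) One algorithm, which knows only a few numerical bounds, is optimal in the long run within the same factor for every stationary target (Theorem 2).

(3) For targets that depend linearly on independent, slowly switching loads, the characterization reduces to one scalar equation per agent (Theorem 3).

(4) For MGs with such loads, bounded degree and comparable weights, the price of distributed operation is governed by the volume growth of the network (Theorems 4 and 5). The classical order $\varepsilon\log(1/\varepsilon)$ fails on large networks, and even the exponent of $\varepsilon$ can change.

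Three ideas are borrowed. Raginsky and Rakhlin [13] showed that a noisy gradient carries little information near the optimum, and we apply this to each agent separately. Our algorithm uses exponential weights with the quadratic correction of [14, 15], placed on paths as in [16]. The scalar equation and the code behind it are modeled on the work of Aurzada and Dereich on Lévy processes [17].

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 states the general law. Section 5 evaluates it for Markovian targets, Section 6 treats DC MGs, and Section 7 concludes. The proofs are in the appendixes.

## 2 Problem formulation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $I(\cdot;\cdot)$, $H$, $h$ and $\mathrm{KL}$ for mutual information, entropy, differential entropy and relative entropy, and use their standard properties [18]. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

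### 2.1 Targets and observations

In the MG model of [1], $x\in\mathbb R^m$ contains the line currents, $\ell_k\in\mathbb R^n$ contains the bus loads, and $A$ is the incidence matrix. For positive diagonal matrices $S$ and $R$, the objective at time $k$ is

$$\tfrac12x^{\mathrm T}Sx+\tfrac12(Ax+\ell_k)^{\mathrm T}R(Ax+\ell_k).$$

With $M=S+A^{\mathrm T}RA$ and $B=A^{\mathrm T}R$, its gradient and minimizer are

$$F_k(x)=Mx+B\ell_k,\qquad \theta_k=-M^{-1}B\ell_k. \tag{1}$$

We work in a more general setting, with agents $e=1,\dots,m$.

**Assumption 1.** The maps $F_k:\mathbb R^m\to\mathbb R^m$ and the targets $\theta_k\in[-b,b]^m$, where $b\ge1$, depend measurably on a random environment $\omega$ in a standard Borel space. There are positive constants $\lambda,L,G$ such that, for all $k\ge1$ and all $x$,

$$\langle F_k(x),x-\theta_k\rangle\ge\lambda\|x-\theta_k\|^2,\qquad \|F_k(x)\|\le L\|x-\theta_k\|,$$

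and $|F_k^e(x)|\le G$ for all $e$ whenever $x\in[-b,b]^m$.

**Assumption 2.** After $x_k$ is chosen, the observation is $y_k=F_k(x_k)+d_k$. The noises $d_k$ are i.i.d. $N(0,\sigma^2I_m)$ with $\sigma>0$, and are independent of $\omega$.

**Remark 1.** Assumption 1 covers smooth strongly convex objectives with the stated bounds. It also covers strongly monotone games, since $F_k$ need not be a gradient. Moving one coordinate of $\theta_k$ to the farther endpoint of $[-b,b]$ shows that $G\ge\lambda b$.

### 2.2 Admissible algorithms and performance index

An algorithm is *distributed* if $x_k^e$ is a measurable function of $y_1^e,\dots,y_{k-1}^e$ and of a common random seed independent of the environment and the noise. It may be nonlinear, have unlimited memory, and be designed with full knowledge of the law of $\omega$. Agents may also signal to each other through their actions. The algorithm of [1],

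$$x_{k+1}=x_k-\mu y_k, \tag{2}$$

is distributed. An algorithm is *centralized* if $x_k$ may depend on all past observations.

Our lower bounds allow additional cooperation. In an *$N$-cooperative* algorithm, agent $e$ reads the past observations of a fixed set $\mathcal N_e\ni e$, and each agent belongs to at most $N$ of these sets. Before acting at time $k$, agent $e$ also receives a discrete message $\zeta_k^e$. This message may be any function of $\omega$, the seed and all past observations. The message rate is

$$H_T=\frac1{mT}\sum_eH(\zeta_1^e,\dots,\zeta_T^e).$$

Distributed algorithms have $N=1$ and $H_T=0$.

Performance is measured by the error per agent and per step,

$$\mathcal E_T=\frac1{mT}\sum_{k=1}^T\mathbb E\|x_k-\theta_k\|^2 .$$

Let $\mathcal E_T^*$ be its infimum over distributed algorithms. Let $\mathcal E^{\rm dist}$ and $\mathcal E^{\rm cent}$ be the infima of $\limsup_T\mathcal E_T$ over distributed and centralized algorithms, respectively.

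### 2.3 Rate-distortion cost

Set

$$\tau=\frac{2\sigma^2}{L^2},\qquad C_0=\frac{4L^2}{\lambda^2}\Big(1+\frac{2G^2}{\sigma^2}\Big).$$

For the scalar path $\theta^e=(\theta_1^e,\dots,\theta_T^e)$, define

$$\Phi_T(\theta^e)=\frac1T\inf_U\Big\{\mathbb E\|\theta^e-U\|^2+\tau I(\theta^e;U)\Big\},\qquad \bar\Phi_T=\frac1m\sum_e\Phi_T(\theta^e). \tag{3}$$

The infimum runs over all random vectors $U\in\mathbb R^T$ jointly distributed with $\theta^e$. This is the Lagrangian form of Shannon's rate-distortion function. It involves no causality constraint and no interaction between agents.

## 3 Distributed optimization algorithm

Agent $e$ holds a prior $\pi^e$ on paths $u=(u_1,u_2,\dots)$ with values in $[-b,b]$. Let $\eta=\lambda/(4\sigma^2+8G^2)$. Starting from $w_1^e\equiv1$, the agent computes

$$x_k^e=\frac{\int u_kw_k^e(u)\,\pi^e(\mathrm du)}{\int w_k^e(u)\,\pi^e(\mathrm du)},\qquad
w_{k+1}^e(u)=w_k^e(u)\exp\Big\{\eta y_k^e(x_k^e-u_k)-\frac{\eta\lambda}8(x_k^e-u_k)^2\Big\}. \tag{4}$$

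The update favors paths lying in the observed descent direction. It uses no model of the other agents.

**Lemma 1.** Let Assumptions 1 and 2 hold. For each $e$, let $U^e\in[-b,b]^T$ be drawn from a kernel $P^e(\cdot\mid\omega)$, independently of the noise. Then algorithm (4) satisfies

$$\mathcal E_T\le\frac{C_0}{mT}\sum_e\Big(\mathbb E\|\theta^e-U^e\|^2+\tau\,\mathbb E\,\mathrm{KL}\big(P^e(\cdot\mid\omega)\,\|\,\pi^e\big)\Big), \tag{5}$$

where $\pi^e$ is restricted to the first $T$ coordinates.

The paths $U^e$ appear only in the analysis and may depend on the future.

## 4 Fundamental tradeoff

### 4.1 Arbitrary targets

**Theorem 1.** Under Assumptions 1 and 2, for every $m$, every $T$ and every law of the environment,

$$\tfrac12\bar\Phi_T\le\mathcal E_T^*\le C_0\bar\Phi_T. \tag{6}$$

Moreover, every $N$-cooperative algorithm satisfies

$$(N+1)\mathcal E_T+\tau H_T\ge\bar\Phi_T. \tag{7}$$

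**Remark 2.** The two terms of (3) give an algorithm-independent form of the tradeoff in [1]. Accurate tracking requires information. Since the gradient vanishes at the optimum, information arrives only while the network is in error. Each agent pays for its own information, even when the coordinates of $\theta$ are strongly dependent. By (6), signaling through actions can improve on the best version of (4) by a factor of at most $2C_0$.

### 4.2 Unknown stationary targets

The priors used for (6) depend on the law of the target. In the long run this dependence can be removed.

**Theorem 2.** There is a prior $\pi$, depending only on $b$, with the following property. If Assumptions 1 and 2 hold and each process $(\theta_k^e)_{k\ge1}$ is stationary, then algorithm (4) with all $\pi^e=\pi$ satisfies

$$\limsup_{T\to\infty}\mathcal E_T\le2C_0\inf_T\mathcal E_T^*\le2C_0\,\mathcal E^{\rm dist}.$$

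This prior is a countable mixture, and we make no claim about its computational cost. The next section gives a simpler prior for Markovian loads.

## 5 Error analysis under Markovian switching

Here each load switches on its own. The joint state then changes at a rate of order $\min\{1,n\varepsilon\}$, so a large network is not in the infrequent switching regime of [1, 4].

**Assumption 3.** The chains $\alpha^1,\dots,\alpha^n$ are independent and stationary, with a common finite state space and transition matrix $I+\varepsilon Q$. The generator $Q=[q_{ij}]$ is irreducible and $\max_i|q_{ii}|\le1$. The loads are $\ell_k^v=\ell(\alpha_k^v)$, where $\ell(\cdot)$ is nonconstant and $|\ell(\cdot)|\le1$.

Suppose that $\theta_k=K\ell_k$ for a fixed matrix $K$. Let $D_e\ge0$ solve

$$D_e=\varepsilon\sum_{v=1}^n\log\Big(1+\frac{K_{ev}^2}{\varepsilon+D_e}\Big), \tag{8}$$

and put $\bar D=m^{-1}\sum_eD_e$. The solution exists and is unique because the right side is continuous, nonnegative and nonincreasing in $D_e$.

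To define the prior, let $a_j=2^{-j}b$ and $\mathcal U_j=a_j\mathbb Z\cap[-b,b]$ for $j\ge0$. Let $\pi_j$ be the law of the Markov chain on $\mathcal U_j$ that starts uniformly and moves from $u$ to $u'\ne u$ with probability

$$\frac{a_j^4}{8b^2(u-u')^2}. \tag{9}$$

Its total probability of moving is at most $a_j^2/(2b^2)\le1/2$. Let $\pi_j'$ be the uniform law on constant paths in $\mathcal U_j$, and set

$$\pi^\circ=\sum_{j\ge0}2^{-j-2}(\pi_j+\pi_j').$$

**Theorem 3.** Let Assumptions 1–3 hold, with $\theta_k=K\ell_k$ and $\sum_v|K_{ev}|\le b$ for all $e$. There are $c,C,\varepsilon_0>0$, depending only on $\lambda,L,G,b,\sigma,Q$ and $\ell(\cdot)$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.

(1) Every $N$-cooperative algorithm satisfies

$$(N+1)\liminf_T\mathcal E_T+\tau\limsup_TH_T\ge c\bar D.$$

(2) Algorithm (4) with the prior $\pi^\circ$ satisfies $\limsup_T\mathcal E_T\le C\bar D$.

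In particular, $\mathcal E^{\rm dist}\asymp\bar D$, uniformly in $m$, $n$ and $K$.

**Remark 3.** The prior $\pi^\circ$ does not depend on $K$, $Q$, $\varepsilon$ or the load levels. For each $\pi_j$, update (4) is a forward recursion on a vector indexed by $\mathcal U_j$. If $\varepsilon$ is known, one may keep only the $\pi_j$ with $a_j\ge\sqrt\varepsilon$. Each agent then stores $O(\varepsilon^{-1/2})$ weights, and Step 1 of Appendix C.2 bounds the long-run error by $C(\bar D+\varepsilon)$.

## 6 Application to DC microgrids

**Assumption 4.** The network is a connected simple graph with $n\ge2$ buses and degrees at most $\Delta$. The diagonal entries of $S$ and $R$ lie in $[1/\beta,\beta]$. The gradient and target are given by (1).

In this section, constants depend only on $\Delta,\beta,\sigma,Q$ and $\ell(\cdot)$ unless stated otherwise. Appendix D verifies Assumption 1 with such constants. Write $\Lambda=\log(1/\varepsilon)$.

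### 6.1 The price of distributed operation

Let $\mathcal B(p,r)$ be the set of buses within graph distance $r$ of bus $p$, and let

$$\mathrm{Vol}(r)=\frac1n\sum_p|\mathcal B(p,r)|.$$

**Theorem 4.** Under Assumptions 2–4, there are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every network size,

$$\mathcal E^{\rm cent}\asymp\varepsilon\Lambda, \tag{10}$$

$$c\,\varepsilon\Lambda\,\mathrm{Vol}(c\Lambda)\le\mathcal E^{\rm dist}\le C\min\big\{\varepsilon\Lambda\,\mathrm{Vol}(C\Lambda),\ \varepsilon^{2/3}\big\}. \tag{11}$$

For a $d$-dimensional cubic grid, $\mathrm{Vol}(r)\asymp\min\{n,r^d\}$ for $r\ge1$. Hence

$$\mathcal E^{\rm dist}\asymp\varepsilon\log(1/\varepsilon)\,\min\{n,\log^d(1/\varepsilon)\}.$$

In particular, a long radial feeder has optimal error of order $\varepsilon\log^2(1/\varepsilon)$. For a complete binary tree, $\mathrm{Vol}(r)\ge\min\{n,2^{\lfloor r/2\rfloor}\}$. On large trees of this kind, distributed operation therefore loses a power of $\varepsilon$.

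### 6.2 Exact exponents

**Theorem 5.** Let Assumptions 2–4 hold on a $\Delta$-regular network with $\Delta\ge3$, $R=I$ and $S=sI$. Let $\rho$ be the smaller root of

$$(\Delta-1)\rho^2-(s+\Delta)\rho+1=0,$$

and put $\chi=\log(\Delta-1)/\log(1/\rho)\in(0,1)$. If $0<\varepsilon\le\varepsilon_0$ and the girth is at least $C\Lambda$, then

$$\mathcal E^{\rm dist}\asymp\varepsilon^{2/(2+\chi)}.$$

Here the constants may also depend on $s$.

Regular graphs of arbitrarily large girth exist [19]. As the line weight $s$ ranges over $(0,\infty)$, the exponent ranges over all of $(2/3,1)$. Thus $2/3$ in (11) cannot be replaced by a larger exponent valid for all MGs.

**Remark 4.** These orders persist under local cooperation. Suppose that each line reads all gradient observations within a fixed distance and is told the exact loads within that distance. Then $N$ is bounded. Also $\limsup_TH_T=O(\varepsilon\Lambda)$, since each chain has entropy rate $O(\varepsilon\Lambda)$. By Theorem 3(1), the order of the optimal error is unchanged whenever $\bar D/(\varepsilon\Lambda)\to\infty$, as it does on the large networks above.

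### 6.3 Comparison with the gradient algorithm

Take loads $\pm1$ that flip with probability $\varepsilon$. Along a unit eigenvector of $M$ with eigenvalue $\lambda_i$, the target has autocovariance $v_i(1-2\varepsilon)^{|k|}$. Put $r_i=1-\mu\lambda_i$ and suppose that $|r_i|<1$. Solving the stationary second-moment equations of (2) gives the error in this direction as

$$\frac{\mu^2\sigma^2}{1-r_i^2}+\frac{4\varepsilon v_i}{(1+r_i)\big(1-(1-2\varepsilon)r_i\big)}. \tag{12}$$

Under Assumptions 3 and 4, the average of the $v_i$ has order one. The best constant step size therefore gives an error of order $\sqrt\varepsilon$. By (11), this is suboptimal by a power of $\varepsilon$ on every such network.

**Remark 5.** Formula (12) also holds when a single symmetric two-state chain drives all loads. For $\mu=\varepsilon$ and $v_i>0$, it does not tend to zero. The bound $O(\mu+\varepsilon+\varepsilon^2/\mu)$ in [1, Theorem 2] therefore cannot hold as stated. No result of [1] is used in our proofs.

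## 7 Concluding remarks

For strongly convex problems with bounded targets and Gaussian gradient noise, optimal distributed tracking reduces, up to a size-independent factor, to separate scalar rate-distortion problems. For MGs with independent Markovian loads, this reduction shows how the geometry of the network sets the order of the error. The constants are not sharp, and they deteriorate as the problem becomes ill-conditioned or the noise vanishes. Their optimal form remains open, as does the optimal error when the message rate is much larger than $\bar D$.

## Appendix A Proof of Lemma 1

Fix $e$, and put $\bar w_k=\int w_k^e\,\mathrm d\pi^e$ and $t_k(u)=\eta F_k^e(x_k)(x_k^e-u_k)$. Since $x_k\in[-b,b]^m$ and $G\ge\lambda b$, we have $|t_k(u)|\le2b\eta G\le1/4$.

Let $\mathbb E_k$ denote expectation given $\omega$ and the noises before time $k$. The Gaussian moment generating function and the identity $\eta\lambda/8=\eta^2(\sigma^2/2+G^2)$ give

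$$\mathbb E_k\frac{w_{k+1}^e(u)}{w_k^e(u)}=\exp\{t_k(u)-\eta^2G^2(x_k^e-u_k)^2\}\le\exp\{t_k(u)-t_k(u)^2\}\le1+t_k(u).$$

The definition of $x_k^e$ gives $\int t_kw_k^e\,\mathrm d\pi^e=0$. Hence $\mathbb E_k\bar w_{k+1}\le\bar w_k$, and Jensen's inequality yields $\mathbb E\log\bar w_{T+1}\le0$.

For each realization of the environment and the noise, the Gibbs variational inequality gives

$$\int\log w_{T+1}^e(u)\,P^e(\mathrm du\mid\omega)\le\mathrm{KL}\big(P^e(\cdot\mid\omega)\|\pi^e\big)+\log\bar w_{T+1}.$$

Take expectations and sum over $e$. The noise terms vanish, because $d_k$ is independent of $(x_k,U_k)$. Writing $\mathcal K$ for the sum of the expected relative entropies, we obtain

$$\sum_{k=1}^T\mathbb E\Big[\langle F_k(x_k),x_k-U_k\rangle-\frac\lambda8\|x_k-U_k\|^2\Big]\le\frac{\mathcal K}\eta. \tag{A1}$$

Put $z=x_k-\theta_k$ and $z'=\theta_k-U_k$. By Assumption 1, the bracket is at least

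$$\lambda\|z\|^2-L\|z\|\|z'\|-\frac\lambda4\big(\|z\|^2+\|z'\|^2\big)\ge\frac\lambda2\|z\|^2-\Big(\frac{L^2}\lambda+\frac\lambda4\Big)\|z'\|^2.$$

Substitution into (A1) gives

$$mT\mathcal E_T\le\Big(\frac{2L^2}{\lambda^2}+\frac12\Big)\sum_e\mathbb E\|\theta^e-U^e\|^2+\frac2{\lambda\eta}\mathcal K.$$

The first coefficient is at most $C_0$, since $L\ge\lambda$. The second equals $C_0\tau$. ∎

## Appendix B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For the upper bound, choose a nearly optimal $U^e$ in (3) for each $e$. Clipping it to $[-b,b]^T$ increases neither term. Let $P^e$ be its conditional law given $\theta^e$, and let $\pi^e$ be its marginal law. The expected relative entropy in (5) then equals $I(\theta^e;U^e)$. Lemma 1 gives $\mathcal E_T^*\le C_0\bar\Phi_T$.

For (7), we may assume that $\mathcal E_T$ and $H_T$ are finite. Fix $e$. Let $O_k$ be all data available to this agent when it chooses $x_k^e$, including the seed and $\zeta_k^e$. Let $\tilde y_k$ and $\tilde d_k$ be the restrictions of $y_k$ and $d_k$ to $\mathcal N_e$. The seed is independent of $\omega$, so data processing and the chain rule give

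$$I(\theta^e;x^e)\le\sum_kH(\zeta_k^e\mid\zeta_1^e,\dots,\zeta_{k-1}^e)+\sum_kI(\omega;\tilde y_k\mid O_k).$$

Since $d_k$ is independent of $(\omega,O_k,x_k)$,

$$h(\tilde y_k\mid O_k,\omega)\ge h(\tilde y_k\mid O_k,\omega,x_k)=h(\tilde d_k).$$

The Gaussian maximum entropy bound therefore yields

$$I(\omega;\tilde y_k\mid O_k)\le\sum_{f\in\mathcal N_e}\frac12\log\Big(1+\frac{\mathbb E[F_k^f(x_k)^2]}{\sigma^2}\Big)\le\frac1{2\sigma^2}\sum_{f\in\mathcal N_e}\mathbb E[F_k^f(x_k)^2].$$

Each $f$ lies in at most $N$ sets, and $\|F_k(x_k)\|\le L\|x_k-\theta_k\|$. Consequently,

$$\tau\sum_eI(\theta^e;x^e)\le mT(\tau H_T+N\mathcal E_T).$$

Taking $U=x^e$ in (3) proves (7). The case $N=1$, $H_T=0$ is the lower bound in (6). ∎

**Proof of Theorem 2.** Enumerate all pairs $(t,p)$ in which $t\ge1$ and $p$ is a probability distribution with rational weights and finite support in $(b\mathbb Q\cap[-b,b])^t$. For the $j$th pair, let $\pi_{(j)}$ be the law of a path formed from independent blocks with law $p$. Set $\pi=\sum_{j\ge1}2^{-j}\pi_{(j)}$.

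Fix $e$, a block length $t$ and $\gamma>0$. Take a nearly optimal $U$ for $\Phi_t(\theta^e)$, clip it, and round it to a fine finite grid. Rounding does not increase mutual information and changes the distortion arbitrarily little. Approximate the law of $U$ by a rational distribution $p$ with the same support. Since

$$\mathbb E\,\mathrm{KL}(P_{U\mid\theta^e}\|p)=I(\theta^e;U)+\mathrm{KL}(P_U\|p),$$

we can arrange that

$$\mathbb E\|\theta^e-U\|^2+\tau\,\mathbb E\,\mathrm{KL}(P_{U\mid\theta^e}\|p)\le t\big(\Phi_t(\theta^e)+\gamma\big).$$

Apply this kernel to successive blocks of the target, independently given $\omega$. By stationarity, all blocks have the same expected cost. If $(t,p)$ has index $j$, then $\pi\ge2^{-j}\pi_{(j)}$. The $e$th summand in (5) is therefore at most

$$\lceil T/t\rceil\,t\big(\Phi_t(\theta^e)+\gamma\big)+\tau j\log2.$$

Let $T\to\infty$, then let $\gamma\to0$ and optimize $t$ separately for each $e$. This gives

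$$\limsup_T\mathcal E_T\le\frac{C_0}m\sum_e\inf_t\Phi_t(\theta^e)\le C_0\inf_T\bar\Phi_T\le2C_0\inf_T\mathcal E_T^*.$$

The last inequality of the theorem follows from the definitions. ∎

## Appendix C Proof of Theorem 3

Fix an agent and drop its index. Define

$$\psi(s)=\varepsilon\sum_v\log(1+K_v^2/s^2),\qquad a^2=\varepsilon+D.$$

Then $\psi(a)=D\le a^2$ and $\varepsilon\le a^2$. We use the elementary inequalities

$$\tfrac12\min\{1,z^2\}\le\log(1+z^2)\le|z|. \tag{C1}$$

The second gives $D\le\varepsilon b/a$, and hence

$$D\le(\varepsilon b)^{2/3}. \tag{C2}$$

In particular, $a$ is uniformly small when $\varepsilon_0$ is small.

### C.1 Lower bound

By (7), it suffices to prove $\liminf_T\Phi_T(\theta)\ge cD$.

By irreducibility, there are states $i_0\ne i_1$ with $q_{i_0i_1}>0$ and $\delta:=\ell(i_1)-\ell(i_0)\ne0$. Note that $|\delta|\le2$. Put $\gamma=|\delta|/400$, and take $\varepsilon_0$ so small that $ab\le\gamma$.

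*Step 1: an auxiliary channel.* Let $Y_k=\theta_k+\gamma\xi_k$, where the $\xi_k$ are i.i.d. standard Gaussian and independent of everything else. For any $U$ in (3), the maximum entropy bound applied to $Y-U$ gives

$$I(\theta;Y)\le I(\theta;U)+I(\theta;Y\mid U)\le I(\theta;U)+\frac{\mathbb E\|\theta-U\|^2}{2\gamma^2}.$$

Thus $T\Phi_T(\theta)\ge cI(\theta;Y)$. The output $Y$ depends on the chains only through $\theta$. Their independence and the Markov property give

$$I(\theta;Y)\ge\sum_vI(\alpha^v;Y)\ge\sum_v\sum_{k<T}I(\alpha_{k+1}^v;Y\mid\alpha_k^v). \tag{C3}$$

Fix $v$ and $k$. Let $P_0$ denote conditioning on $\alpha_k^v=i_0$, and $P_1$ conditioning on $(\alpha_k^v,\alpha_{k+1}^v)=(i_0,i_1)$. Let $\nu$ be the stationary law of $Q$. Conditional mutual information is an average of relative entropies. Keeping one term gives

$$I(\alpha_{k+1}^v;Y\mid\alpha_k^v)\ge\varepsilon\,\nu_{i_0}q_{i_0i_1}\,\mathrm{KL}(P_1^Y\|P_0^Y). \tag{C4}$$

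*Step 2: a statistic for one jump.* Put $g=\max\{a,|K_v|\}$ and $t=\lceil\gamma/(ag)\rceil$. Since $ag\le\gamma$, we have $t\le2\gamma/(ag)$. Suppose that $t\le k\le T-t$, and for any sequence $z$ write

$$\partial z=\frac1t\sum_{j=1}^t(z_{k+j}-z_{k+1-j}).$$

Decompose

$$W:=\partial Y/g=\phi\,\partial\ell^v+W',\qquad\phi=K_v/g.$$

The remainder $W'$ is independent of $\alpha^v$.

Each $\partial\ell^u$ has mean zero and absolute value at most $2$. It vanishes unless chain $u$ jumps in the window, which has probability at most $2t\varepsilon$. Use a union bound for the sources with $|K_u|>g$, and the variance for the remaining sources and the Gaussian noise. By (C1),

$$\mathbb E\min\{1,W'^2\}\le8t\varepsilon\sum_u\min\Big\{1,\frac{K_u^2}{g^2}\Big\}+\frac{2\gamma^2}{tg^2}\le16t\psi(a)+\frac{2\gamma a}g\le\frac{34\gamma a}g. \tag{C5}$$

A stationary chain has the same holding probabilities in both time directions. Therefore

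$$\max\big\{P_0(\partial\ell^v\ne0),\ P_1(\partial\ell^v\ne\delta)\big\}\le2t\varepsilon\le4\gamma a/g. \tag{C6}$$

*Step 3: the information in one jump.* By (C5),

$$|\mathbb E\exp(\mathrm iW')|\ge\mathbb E\cos W'\ge1-68\gamma\ge\tfrac12.$$

Also $|\exp(\mathrm i\phi\delta)-1|\ge|\phi\delta|/2$, since $|\phi\delta|\le2$. The function $z\mapsto\exp(\mathrm i\phi z)$ is $|\phi|$-Lipschitz. Independence and (C6) thus give

$$\big|\mathbb E_1\exp(\mathrm iW)-\mathbb E_0\exp(\mathrm iW)\big|\ge\frac12\Big(\frac{|\phi\delta|}2-24\gamma|\phi|\Big)\ge\frac{|\phi\delta|}8.$$

Pinsker's inequality yields

$$\mathrm{KL}(P_1^Y\|P_0^Y)\ge c\phi^2=c\min\{1,K_v^2/a^2\}. \tag{C7}$$

Now suppose that $|K_v|>a$, so that $|\phi|=1$. Let $E=\{|W|>|\delta|/2\}$. By (C5), (C6) and Markov's inequality, both $P_0(E)$ and $P_1(E^c)$ are at most $C_1a/g$, where $C_1$ depends only on $\delta$. If $g/a\ge2C_1$, data processing gives

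$$\mathrm{KL}(P_1^Y\|P_0^Y)\ge\frac12\log\frac g{C_1a}-\log2. \tag{C8}$$

Use (C8) when $|K_v|/a$ exceeds a sufficiently large constant, and (C7) otherwise. In all cases,

$$\mathrm{KL}(P_1^Y\|P_0^Y)\ge c\log(1+K_v^2/a^2).$$

For each $v$, this holds for all but at most $2t$ values of $k$. Substituting into (C3) and (C4) and letting $T\to\infty$ gives $\liminf_T\Phi_T(\theta)\ge c\psi(a)=cD$.

### C.2 Upper bound

We construct a path $U$ for Lemma 1. Replacing one component of $\pi^\circ$ by the whole mixture adds to the relative entropy at most a quantity independent of $T$. It therefore suffices to work with one component.

*Step 1: a path with cost $C(\varepsilon+D)$ per step.* Choose $j$ such that $s:=a_j\in[a,2a)$. Then $\psi(s)\le s^2$ and $\varepsilon\le s^2$.

Let $U_1$ be a point of $\mathcal U_j$ nearest to $\theta_1$. For $k\ge2$, put

$$z_k=\theta_k-U_{k-1},\qquad p_k=\frac{z_k^2}{8b^2}\mathbf 1\{|z_k|>s\}\le\frac12.$$

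With probability $p_k$, using fresh randomness, let $U_k$ be a grid point nearest to $\theta_k$. Otherwise let $U_k=U_{k-1}$. Define

$$V(z)=\log(1+z^2/s^2),\qquad J_k=p_kV(z_k).$$

When $p_k>0$, we have $V(z_k)\ge\log2$, and the proposed move has nonzero length at most $3|z_k|/2$. By (9), the relative entropy of step $k$ with respect to $\pi_j$ is at most

$$p_k\log\frac{9z_k^4}{4s^4}-\log\Big(1-\frac{s^2}{2b^2}\Big)\le4J_k+s^2, \tag{C9}$$

where the first term is zero if $p_k=0$. The distortion satisfies

$$(\theta_k-U_k)^2\le z_k^2\le s^2+\frac{8b^2}{\log2}J_k. \tag{C10}$$

It remains to bound the time average of $\mathbb EJ_k$. Put $V_k=\mathbb EV(\theta_k-U_k)$. After a move, $V(\theta_k-U_k)\le\log(5/4)\le V(z_k)/2$. Hence

$$V_k\le\mathbb EV(z_k)-\tfrac12\mathbb EJ_k. \tag{C11}$$

Next write $\theta_{k+1}-\theta_k=\xi'+\xi''$, where $\xi'$ collects the sources with $|K_v|\le s$. Let $\Sigma=\sum_{|K_v|\le s}K_v^2/s^2$, so that $\varepsilon\Sigma\le2\psi(s)$ by (C1). The load increments are independent and centered, so $\mathbb E\xi'^2\le4\varepsilon s^2\Sigma$.

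Since $U$ is constructed causally, the conditional mean of $\xi'$ given the chains and $U$ up to time $k$ is

$$\varepsilon\sum_{|K_v|\le s}K_v\,(Q\ell)(\alpha_k^v).$$

The summands are independent and centered, and $|Q\ell|\le2$. The $L^2$ norm of this conditional mean is therefore at most $2\varepsilon s\sqrt\Sigma$. Using $|V'|\le1/s$ and $V''\le2/s^2$, we obtain

$$\mathbb EV(\theta_k-U_k+\xi')\le V_k+2\varepsilon\sqrt\Sigma+4\varepsilon\Sigma\le V_k+\varepsilon+10\psi(s).$$

To add $\xi''$, apply the inequality $V(z+z')\le V(z)+2\log(1+|z'|/s)$ to one source at a time. The expected increase is at most

$$2\varepsilon\sum_{|K_v|>s}\log(1+2|K_v|/s)\le4\psi(s).$$

Thus $\mathbb EV(z_{k+1})\le V_k+15s^2$. Combining this with (C11) and telescoping gives

$$\limsup_T\frac1T\sum_{k=2}^T\mathbb EJ_k\le30s^2.$$

The initial relative entropy is $\log|\mathcal U_j|$. By the chain rule, (C9) and (C10), this agent's summand in (5), divided by $T$, has upper limit at most $Cs^2\le C(\varepsilon+D)$. This suffices when $D\ge\varepsilon$.

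*Step 2: the case $D<\varepsilon$.* Here (8) gives

$$\sum_v\log\Big(1+\frac{K_v^2}{2\varepsilon}\Big)\le\frac D\varepsilon<1.$$

Each ratio $K_v^2/(2\varepsilon)$ is thus below $2$. Since $\log(1+z)\ge z/2$ on $[0,2]$, it follows that $\operatorname{Var}(\theta_k)\le\sum_vK_v^2\le4D$.

Take $U$ constant, equal to a point of $\mathcal U_j$ nearest to $\mathbb E\theta_k$. Its distortion per step is at most $4D+a_j^2$. Its relative entropy with respect to $\pi_j'$ does not depend on $T$. Let $T\to\infty$ and then $j\to\infty$.

Applying Lemma 1 with the appropriate path for each agent completes the proof. ∎

## Appendix D Proofs of Theorems 4 and 5

Let $K=-M^{-1}B$, and let $\operatorname{dist}$ denote graph distance.

**Lemma D1.** Under Assumption 4, put $\rho_0=1/(\beta^2(1+\Delta))$. For every bus $p$, line $e\ni p$ and $r\ge0$,

$$\sum_{v:\,\operatorname{dist}(p,v)\ge r}|K_{ev}|\le C(1-\rho_0)^r. \tag{D1}$$

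For every pair of distinct buses $p,v$,

$$\max_{e\ni p}|K_{ev}|\ge c\,\rho_0^{\operatorname{dist}(p,v)}. \tag{D2}$$

**Proof.** Let $Z=(R^{-1}+AS^{-1}A^{\mathrm T})^{-1}$. The identity $MS^{-1}A^{\mathrm T}=BZ^{-1}$ gives

$$K=-S^{-1}A^{\mathrm T}Z,\qquad AK=R^{-1}Z-I. \tag{D3}$$

Write $Z^{-1}=E(I-\Pi)$, where $E$ is the diagonal part of $Z^{-1}$. The diagonal entries of $E$ lie in $[1/\beta,\beta(1+\Delta)]$. The matrix $\Pi$ has entries at least $\rho_0$ at adjacent pairs and zero elsewhere, and its row sums are at most $1-\rho_0$. The expansion $Z=\sum_{t\ge0}\Pi^tE^{-1}$ therefore gives

$$\sum_{v:\,\operatorname{dist}(p,v)\ge r}Z_{pv}\le C(1-\rho_0)^r,\qquad Z_{pv}\ge c\rho_0^{\operatorname{dist}(p,v)}.$$

The first identity in (D3) now gives (D1). For $v\ne p$, the second gives $\sum_{e\ni p}|K_{ev}|\ge Z_{pv}/\beta$, which proves (D2). ∎

Taking $r=0$ in (D1) provides a size-independent bound $b\ge1$ on the absolute row sums of $K$. Assumption 1 then holds with $\lambda=1/\beta$, $L=\beta(1+2\Delta)$ and $G=Lb+2\beta$. Thus Theorem 3 applies.

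**Proof of Theorem 4.** We use $n/2\le m\le\Delta n/2$ throughout.

*Distributed upper bound.* The bound $C\varepsilon^{2/3}$ follows from (C2). Next choose $r=C\Lambda$ so that the sum in (D1) is at most $\sqrt\varepsilon$. For $e\ni p$, equation (8) gives

$$D_e\le\varepsilon\Big(|\mathcal B(p,r)|\log(1+b^2/\varepsilon)+1\Big).$$

Averaging over the lines gives $\bar D\le C\varepsilon\Lambda\,\mathrm{Vol}(C\Lambda)$.

*Distributed lower bound.* For small $\varepsilon$, (C2) gives $\varepsilon+D_e\le\varepsilon^{1/2}$. By (D2), we can choose $c$ and $\varepsilon_0$ so that $c\Lambda\ge1$ and

$$\max_{e\ni p}K_{ev}^2\ge\varepsilon^{1/4}\quad\text{whenever }0<\operatorname{dist}(p,v)\le c\Lambda.$$

Then (8) yields

$$\sum_{e\ni p}D_e\ge\frac{\varepsilon\Lambda}4\big(|\mathcal B(p,c\Lambda)|-1\big)\ge\frac{\varepsilon\Lambda}8|\mathcal B(p,c\Lambda)|.$$

Summing over $p$ and applying Theorem 3 proves (11).

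The same estimates show that the solution of (8) has order $\varepsilon\Lambda$ for any row with one or two nonzero entries whose magnitudes lie in $[1/\beta,\beta]$. We use this fact twice.

*Centralized upper bound.* A central controller can form $y_k-Mx_k=B\ell_k+d_k$. It can therefore simulate the problem with gradient $x-B\ell_k$ and noise $-d_k$. Each row of $B$ has two nonzero entries. Theorem 3 thus gives estimates $\hat x_k$ of $B\ell_k$ with long-run error at most $C\varepsilon\Lambda$ per coordinate. The choice $x_k=-M^{-1}\hat x_k$ multiplies this error by at most $\lambda^{-2}$.

*Centralized lower bound.* By induction, any centralized $x_k$ is a function of the seed and of $B\ell_j+d_j$, $j<k$. Moreover,

$$\|x_k-\theta_k\|^2\ge L^{-2}\sum_e\big((Mx_k)^e+(B\ell_k)^e\big)^2.$$

Fix a line $e$ with endpoint $p$, and reveal the entire paths of all loads except $\ell^p$. The $e$th summand is then $R_{pp}^2$ times the squared error of a predictor of $\ell_k^p$. A sufficient statistic for this prediction is the past of $\ell^p$ observed in Gaussian noise of variance

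$$\frac{\sigma^2}{R_{pp}^2\deg p}\ge\frac{\sigma^2}{\beta^2\Delta}.$$

Reducing the variance to the right side can only help. Theorem 3(1), with $m=n=1$ and $F_k(x)=x-\ell_k^p$, bounds the lower limit of the average prediction error from below by $c\varepsilon\Lambda$. Summing over $e$ proves (10). ∎

**Proof of Theorem 5.** The quadratic defining $\rho$ is positive at $0$ and negative at $1/(\Delta-1)$. Hence $0<(\Delta-1)\rho<1$ and $0<\chi<1$.

Here $K=-A^{\mathrm T}(sI+AA^{\mathrm T})^{-1}$. On the infinite $\Delta$-regular tree, direct substitution shows that the Green function of $sI$ plus the Laplacian equals $g_0\rho^r$ at distance $r$, where $g_0=(s+\Delta-\Delta\rho)^{-1}$. This function is summable. The tree is the universal cover of the network, so summing over the lifts of a bus gives the corresponding column of $(sI+AA^{\mathrm T})^{-1}$.

Fix a lift of line $e$. It follows that

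$$K_{ev}=\sum_{\tilde v\text{ lifting }v}\tilde K_{\tilde v},$$

where $|\tilde K_{\tilde v}|=g_0(1-\rho)\rho^r$ at each of the $2(\Delta-1)^r$ vertices at distance $r$ from the lifted line.

Choose an integer $r_0=O(\Lambda)$ such that the sum of $|\tilde K_{\tilde v}|$ beyond distance $r_0$ is at most $\sqrt\varepsilon$. If the girth exceeds $2r_0+1$, the vertices within distance $r_0$ project to distinct buses. The function $z\mapsto\log(1+z^2/a^2)$ is $1/a$-Lipschitz. Therefore, for $a\ge\sqrt\varepsilon$,

$$\bigg|\sum_v\log\Big(1+\frac{K_{ev}^2}{a^2}\Big)-2\sum_{r\ge0}(\Delta-1)^r\log\Big(1+\frac{g_0^2(1-\rho)^2\rho^{2r}}{a^2}\Big)\bigg|\le2. \tag{D4}$$

For $a\le1$, split the series at $r_a=\lfloor\log(1/a)/\log(1/\rho)\rfloor$. The terms with $r\le r_a$ are at most $C(\Delta-1)^r(1+r_a-r)$. The later terms are at most $C(\Delta-1)^r\rho^{2(r-r_a)}$. Both parts sum to $O((\Delta-1)^{r_a})$, and the term $r=r_a$ gives a matching lower bound. The series thus has order $a^{-\chi}$.

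Now take $a^2=\varepsilon+D_e$, which is uniformly small by (C2). Equations (8) and (D4) give

$$D_e\asymp\varepsilon(\varepsilon+D_e)^{-\chi/2}.$$

For small $\varepsilon$, this forces $D_e\ge\varepsilon$, and hence $D_e^{1+\chi/2}\asymp\varepsilon$ for every line. Theorem 3 completes the proof. ∎
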